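# The Cost of Range Updates for Compressed Sensing Matrices

Claude

*Autonomous unpublished manuscript*

## Abstract

Nachin [Nac10] showed that, in deterministic constant-factor $\ell_1/\ell_1$ sparse recovery with sketch length $\Theta(k\log(n/k))$, some single-coordinate update must change $\Omega(\log(n/k))$ entries of the sketch. We ask how far this bound can be raised when an update changes a whole range of coordinates.

For a large class of ranges it cannot be raised at all. We construct matrices with $O(k\log(n/k))$ rows for which adding a polynomial on a polytope changes only $O(\log(n/k))$ entries, provided that the dimension, the degree and a finite set of integer facet normals are fixed. This includes intervals and boxes.

In two other settings the bound becomes polynomial in $k$. For $RIP(1)$ matrices of fixed distortion $2r-1<D<2r+1$, where $r$ is a positive integer, the optimal cost of an interval update is $k^{1/r}$ up to a factor $O(\log(n/k))$. For planar segments of unrestricted direction, every deterministic recovery matrix has cost $\Omega(\sqrt k)$.

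## 1 Introduction

How much of a sketch has to be rewritten when a large part of the signal changes at once? In compressed sensing, a signal $x\in\mathbb R^n$ is stored as a short *sketch* $Ax$. From the sketch one wants a vector $\hat x$ with

$$\|x-\hat x\|_1\le C\cdot Err_k(x),\tag{1}$$

where $Err_k(x)$ is the $\ell_1$ distance from $x$ to the nearest $k$-sparse vector. For constant $C$, the optimal sketch length is $\Theta(k\log(n/k))$ [BGI+08], [BIPW10].

In a data stream, the update $x\leftarrow x+u$ adds $Au$ to the sketch. If $u$ is a standard basis vector, the worst-case number of entries that change is the column sparsity of $A$. At the optimal sketch length, column sparsity $O(\log(n/k))$ is achievable [BGI+08], and Nachin [Nac10] proved that deterministic algorithms cannot do better.

Many streams consist of *range updates*, which add a value on a time interval or on a region of a map [TW12]. The ranges may be large even when their signed sum is nearly sparse, as when two almost identical collections of regions are compared. Nachin's bound applies to any family of ranges that includes single points. One might expect it to be far from tight, since a range may contain $n$ points.

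Informally, **our main result is that Nachin's bound remains tight** for intervals, boxes and polytopes with a fixed set of facet directions, in any fixed dimension. We also show that this is impossible with $RIP(1)$ matrices of constant distortion, although these are the matrices that attain the bound for point updates.

### 1.1 Formal definitions and results

Signals are indexed by the grid $G=\{0,\dots,N-1\}^d$, and $n=N^d$. Logarithms are in base 2. We assume $1\le k\le n/2$ and write $L=\log(n/k)$.

**Definition 1.** The *cost* of a matrix $A$ on a family of updates $\mathcal U\subset\mathbb R^G$ is the largest number of nonzero entries of $Au$ over $u\in\mathcal U$. We identify a set with its indicator vector. For $d=1$, the *interval cost* is the cost on the family of all intervals.

**Definition 2.** A matrix $A$ allows *$C$-approximate recovery* if some deterministic algorithm maps $Ax$ to a vector satisfying (1), for every $x$. It allows *exact recovery* if $Ax$ determines $x$ among the $k$-sparse vectors. The first property implies the second.

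**Definition 3.** Let $H$ be a finite set of nonzero vectors in $\mathbb Z^d$ that contains the standard basis. An *$H$-polytope* is a set
$$P=\{y\in G:\ \alpha_h\le\langle h,y\rangle\le\beta_h\text{ for all }h\in H\},$$
where the $\alpha_h,\beta_h$ are integers. The family $\mathcal U(H,\nu)$ consists of all vectors $f\cdot1_P$, where $P$ is an $H$-polytope and $f$ is a real polynomial of degree at most $\nu$.

**Theorem 1.** *Fix $d$, $H$, $\nu$ and $C>1$. For all $N$ and $k$ there is an integer matrix with $O(k\log(n/k))$ rows that allows $C$-approximate recovery by linear programming and has cost $O(\log(n/k))$ on $\mathcal U(H,\nu)$. The implied constants depend only on $d,H,\nu,C$.*

Single points are $H$-polytopes. By [Nac10, Theorem 1], the best possible cost on $\mathcal U(H,\nu)$ at this sketch length is therefore $\Theta(\log(n/k))$.

For intervals we can use small entries. We also match the dependence on the approximation factor that expanders give for point updates.

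**Theorem 2.** *Let $d=1$ and $0<\epsilon\le1$. There is a matrix with entries in $\{0,\pm1\}$ and $O(\epsilon^{-2}k\log(n/k))$ rows that allows $(1+\epsilon)$-approximate recovery by linear programming and has interval cost $O(\epsilon^{-1}\log(n/k))$.*

Negative entries are needed, because the all-ones update changes the sketch entry of every nonzero row of a zero-one matrix.

**Definition 4.** A matrix $A$ satisfies *$RIP(1)$ with distortion $D$* if $\|x\|_1\le\|Ax\|_1\le D\|x\|_1$ for all $k$-sparse $x$.

Nachin notes that his bound applies to $RIP(1)$ matrices. For point updates it is tight at every fixed distortion $D>1$ [BGI+08]. For intervals the cost is polynomial in $k$, and its exponent is a step function of $D$.

**Theorem 3.** *Let $d=1$ and let $r\ge1$ be an integer.*

*(a) If $1\le D<2r+1$, every $RIP(1)$ matrix with distortion $D$, with any number of rows, has interval cost at least*
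$$\frac12\left(\frac{2r+1-D}{7rD}\right)^3k^{1/r}.$$

*(b) If $D>2r-1$, there is an $RIP(1)$ matrix with distortion $D$, $O(k\log(n/k))$ rows and interval cost $O(k^{1/r}\log(n/k))$. The implied constants depend only on $r$ and $D$.*

Finally, Theorem 1 fails if either the directions or the dimension are unrestricted.

**Theorem 4.** *Let $A$ allow exact recovery, with any number of rows.*

*(a) If $d=2$, then $A$ has cost at least $\lfloor\sqrt k\rfloor/64$ on the sets of grid points of line segments.*

*(b) For every $d$, the cost of $A$ on axis-parallel boxes is at least $(4/3)^{\min(d,\lfloor\log2k\rfloor)}$.*

### 1.2 Our techniques

The discrete derivative of an interval has two nonzero entries, so it is tempting to sketch the derivative of $x$. This only controls the derivative of the error. That is too weak, since an interval of length $k$ has $\ell_1$ norm $k$ while its derivative has norm 2.

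For Theorem 2 we split $x$ into scales. At each scale we cut the line into tiles and add whole tiles together according to an expander. Only then do we take differences within a tile. This last step is badly conditioned, but it leaves the kernel unchanged, and (1) depends only on the kernel. At scale $b$ it suffices to control about $k/b$ cells, so there are spare rows. We spend them on longer tiles and sparser expanders. The scales then grow doubly exponentially, and their costs are bounded by a geometric series.

For Theorem 1, averages over blocks in different directions no longer commute with the relevant differences. We replace them by smooth convolution kernels, adapt the tiles to the shape of each kernel, and compress each tile by recording low-degree moments.

For Theorem 3 we cut each row wherever its prefix sum vanishes. Signals that are constant on blocks of length $b$ can only be detected by pieces whose length is close to $b$. Each of $r$ separated scales uses up almost 2 units of average column norm, and the constant signal uses one more. Theorem 4 follows from minimum distance bounds for the codes formed by range sums.

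### 1.3 Related work

Lower bounds on column sparsity have been extended in several directions since [Nac10]. Nelson and Nguyen [NN13] showed that $RIP(2)$ matrices with the optimal number of rows need $\Omega(k\log(n/k))$ nonzero entries in some column when $k<n/\mathrm{polylog}\,n$. Larsen, Nelson and Nguyen [LNN15] proved update time lower bounds for nonadaptive streaming algorithms. These results concern point updates.

There are two established approaches to range updates in randomized sketches. The first makes the range sum for each sketch entry fast to compute [GGI+02], [TW12], [MWXO23]. The second sketches the Haar coefficients, which turns a box into $O(\log^dn)$ point updates [CGS06] (see also [MWXO23]). Combined with a sketch of logarithmic column sparsity, it changes $O(\log^{d+1}n)$ entries. We know of no earlier result that makes range updates as cheap as point updates for the guarantee (1), even for intervals.

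Several of our tools are borrowed. The expander estimates come from [BGI+08]. Applying one matrix across many slices is a Kronecker construction, as in [DB12]. The fact that differences reduce a polytope to its vertices underlies Brion's formula [Bri88]. Our kernels are built from discrete box splines [BHR93], and our tiles come from Ruzsa's covering argument [Ruz99]. Random signs were used to test $RIP(1)$ matrices in [BGI+08] and [IR13].

## 2 Properties of compressed sensing matrices

We extend signals by zero to $\mathbb Z^d$. For real $q>0$ and a finitely supported vector $z$, define the norm
$$\|z\|_{(q)}=\max\Big\{\sum_ic_i|z_i|:\ 0\le c_i\le1,\ \sum_ic_i\le q\Big\}.$$
For integer $q$ this is the sum of the $q$ largest magnitudes. The two lemmas below are standard in substance. We prove them in the form we need.

**Lemma 1.** *Let $\epsilon\le1/4$, and suppose that $\|v\|_{(k)}\le\epsilon\|v\|_1$ for all $v\in\ker A$. Then $A$ allows $(1+12\epsilon)$-approximate recovery by linear programming.*

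*Proof.* Let $x^*$ minimize the $\ell_1$ norm subject to $Ax^*=Ax$, and put $v=x^*-x$. Let $S$ and $T$ index the $k$ largest magnitudes of $x$ and $x^*$ respectively. From $\|x^*\|_1\le\|x\|_1$ we get $\|v\|_1-2\|v_S\|_1\le2Err_k(x)$. Hence $\|v\|_1\le4Err_k(x)$ and $\|v\|_{(k)}\le4\epsilon Err_k(x)$.

Output $\hat x=x^*_T$. Since $\|x^*_T\|_1\ge\|x^*_S\|_1$, we have $\|x_T\|_1\ge\|x_S\|_1-2\|v\|_{(k)}$. Therefore
$$\|x-\hat x\|_1=\|v_T\|_1+\|x\|_1-\|x_T\|_1\le Err_k(x)+3\|v\|_{(k)}.\qquad\square$$

**Lemma 2.** *Let $q>0$, $0<\eta\le1$ and $\lambda,K\ge2$. Let $M\le Kq$ be a positive integer, and put $t=\eta^{-1}(1+\log K/\log\lambda)$. There is a matrix $E$ with $M$ columns, $O(\lambda qt/\eta)$ rows and column sparsity $O(t)$ such that, for all $z$,*
$$\|z\|_{(q)}-\eta\|z\|_1\le\|Ez\|_1\le\|z\|_1.$$
*Moreover, $E$ is a positive multiple of a zero-one matrix.*

*Proof (adapted from [BGI+08]).* First let $q$ be an integer. Put
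$$\xi=\eta/4,\qquad h=\lceil2e\lambda q/\xi\rceil,\qquad\Delta=\Big\lceil\xi^{-1}\Big(1+\frac{3+\log K}{\log\lambda}\Big)\Big\rceil=O(t).$$
Take $\Delta$ groups of $h$ rows. Each column independently receives the entry $1/\Delta$ in one uniformly random row of each group.

Expose the choices of a fixed set of $j\le2q$ columns one at a time. Each choice repeats an earlier row with conditional probability at most $j/h$. By the Chernoff bound, there are at least $\xi j\Delta$ repeats with probability at most $(ej/(\xi h))^{\xi j\Delta}$. The union bound over sets of size $j$ gives
$$\left[\frac{eM}j\Big(\frac j{2\lambda q}\Big)^{\xi\Delta}\right]^j\le\left[\frac{eK}2\lambda^{-\xi\Delta}\right]^j\le4^{-j}.$$
So we can fix $E$ such that any $j\le2q$ columns meet at least $(1-\xi)j\Delta$ rows. By [BGI+08, Theorem 1 and Lemma 9], this expansion implies $\|Ez\|_1\ge(1-2\xi)\|z\|_1$ for $q$-sparse $z$.

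For general $z$, split the coordinates into sets $S_0,S_1,\dots$ of size $q$, in order of decreasing magnitude. The last set may be smaller. By expansion, for $i\ge1$ the columns in $S_i$ have at most $2\xi q\Delta$ nonzero entries in the rows met by $S_0$. Restricting to these rows gives
$$\|Ez\|_1\ge(1-2\xi)\|z_{S_0}\|_1-2\xi q\sum_{i\ge1}\frac{\|z_{S_{i-1}}\|_1}q\ge\|z\|_{(q)}-\eta\|z\|_1.$$
The upper bound holds because each column has $\ell_1$ norm 1.

For other $q>1$, use $\lceil q\rceil$. For $q<1$ we have $\|z\|_{(q)}=q\|z\|_{(1)}$. If $\eta<q<1$, use the matrix for the parameters $1$ and $\eta/q$ in place of $q$ and $\eta$. If $q\le\eta$, no rows are needed. $\square$

## 3 Upper bound for intervals

This section proves Theorem 2. A *$b$-block* is an interval $[jb,(j+1)b)$ of integers. Let $P_b$ replace a signal by its average on each $b$-block. It does not increase the $\ell_1$ norm. If $w$ is constant on $b$-blocks and $Z$ is its vector of block sums, then
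$$\|w\|_1=\|Z\|_1,\qquad\|w\|_{(k)}=\|Z\|_{(k/b)}.\tag{2}$$

**Lemma 3.** *Let $b\le n$ and $R\ge2$ be positive integers, let $0<\eta\le1$ and $\lambda\ge2$, and put $t=\eta^{-1}(1+L/\log\lambda)$. There is a $\{0,\pm1\}$ matrix $F$ with $O(R\lambda kt/(b\eta))$ rows and interval cost $O(t)$ such that every $v\in\ker F$ satisfies*
$$\|(P_b-P_{Rb})v\|_{(k)}\le2\eta\|v\|_1.$$

*Proof.* Call the $Rb$-blocks that meet $G$ *tiles*. There are at most $2n/b$ of them. For $1\le i\le R$, let $X_i(x)$ be the vector, indexed by tiles, that records the sum of $x$ over the $i$th $b$-block of each tile. Take $E$ from Lemma 2 with $q=k/b$ and $K=2n/k$, and define
$$Fx=\big(E(X_{i+1}(x)-X_i(x))\big)_{1\le i<R}.$$
After scaling, $F$ has entries in $\{0,\pm1\}$. The sequence of $b$-block sums of an interval changes value at most four times, so the interval cost is $O(t)$.

Let $Fv=0$ and $w=(P_b-P_{Rb})v$. The block sums of $w$ are the entries of the vectors
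$$Z_i=X_i(v)-\frac1R\sum_jX_j(v).$$
All the vectors $EX_i(v)$ are equal, so $EZ_i=0$ for every $i$. By (2) and Lemma 2,
$$\|w\|_{(k)}\le\sum_i\|Z_i\|_{(k/b)}\le\eta\sum_i\|Z_i\|_1=\eta\|w\|_1\le2\eta\|v\|_1.\qquad\square$$

*Proof of Theorem 2.* Let $a_0=0$, $a_{g+1}=a_g+1+\lfloor a_g/4\rfloor$ and $b_g=2^{a_g}$. Then $1+a_g\ge(5/4)^g$ and $b_{g+1}/b_g\le2b_g^{1/4}$. Let $J$ be the least index with $b_J\ge n/k$.

For each $g<J$, apply Lemma 3 with
$$b=b_g,\qquad R=b_{g+1}/b_g,\qquad\lambda=2b_g^{1/4},\qquad\eta=\eta_g=c_0\epsilon(1+a_g)^{-1/2}.$$
Choose the absolute constant $c_0>0$ so that $2\sum_g\eta_g\le\epsilon/12$. Since $a_g<L$, the $g$th matrix has interval cost $O(\epsilon^{-1}L(1+a_g)^{-1/2})$ and $O(\epsilon^{-2}kLb_g^{-1/2})$ rows. These sum to $O(\epsilon^{-1}L)$ and $O(\epsilon^{-2}kL)$.

Stack these matrices. At most $k$ of the $b_J$-blocks meet $G$. Add one row for the sum over the first of them, and one for each difference of consecutive block sums. This adds at most $k$ rows and at most 4 to the cost.

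A vector $v$ in the resulting kernel has $P_{b_J}v=0$, so $v=\sum_{g<J}(P_{b_g}-P_{b_{g+1}})v$. Hence $\|v\|_{(k)}\le(\epsilon/12)\|v\|_1$, and Lemma 1 applies. $\square$

## 4 Upper bound for polytopes

We now prove Theorem 1. We identify finitely supported functions on $\mathbb Z^d$ with Laurent polynomials, so that $T^\theta$ is the unit mass at $\theta$ and products of Laurent polynomials are convolutions. For a list $\Theta=(\theta_1,\dots,\theta_c)$ of nonzero integer vectors, with repetitions allowed, put
$$\nabla=\prod_{a=1}^c(1-T^{\theta_a}).$$

**Lemma 4.** *For fixed $d,H,\nu$ there is a list $\Theta$ such that $\nabla u$ has $O(1)$ nonzero entries for every $N$ and every $u\in\mathcal U(H,\nu)$.*

*Proof.* For each $(d-1)$-dimensional subspace spanned by a subset of $H$, choose a nonzero integer vector orthogonal to it, and include that vector $\nu+1$ times in $\Theta$.

Let $u=f\cdot1_P$. Since $H$ contains the standard basis, we may assume that the inequalities defining $P$ already force $y\in G$. The value of $\nabla u$ at $y$ depends only on $u$ on $y-Y$, where $Y$ is the set of subset sums of $\Theta$. Let $\rho=\max|\langle h,y'\rangle|$ over $h\in H$ and $y'\in Y$. Call $h$ *active* at $y$ if $\langle h,y\rangle$ is within $\rho$ of $\alpha_h$ or $\beta_h$.

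There are only $O(1)$ points at which the active vectors span $\mathbb R^d$. Indeed, such a point is determined by a basis in $H$ and by $d$ inner products, each with $O(1)$ possible values.

At any other point $y$, some $\theta\in\Theta$ is orthogonal to all the active vectors. Each inactive constraint has a constant truth value on $y-Y$. On this set, $u$ therefore agrees either with zero or with $f\cdot\chi$, where $\chi$ is the indicator of the active constraints. The function $\chi$ is invariant under translation by $\theta$, so $(1-T^\theta)^{\nu+1}$ annihilates $f\cdot\chi$. Hence $(\nabla u)(y)=0$. $\square$

It remains to find a matrix $B$ with $O(kL)$ rows and column sparsity $O(L)$ such that $x\mapsto B\nabla x$ satisfies the hypothesis of Lemma 1. We do this for an arbitrary fixed list $\Theta$. Unless stated otherwise, implied constants in this section depend only on $d$ and $\Theta$.

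Put $p=8c$ and $\gamma=1/(8d)$. Define scales by $b_0=1$ and $b_{j+1}=\lceil2b_j^{1+\gamma}\rceil$. Then
$$b_{j+1}\le3b_j^{1+\gamma},\qquad\log(2b_j)\ge(1+\gamma)^j.\tag{3}$$
In one variable, let
$$\kappa_j(T)=\Big(\frac{1+T+\dots+T^{b_j-1}}{b_j}\Big)^p,\qquad\varphi_j(T)=\frac{\kappa_j(T)-\kappa_{j+1}(T)}{1-T}.$$
The coefficients of $\kappa_j$ form a probability distribution with maximum at most $1/b_j$. Thus $\varphi_j$ is a polynomial of degree less than $pb_{j+1}$. Its coefficients are differences of two distribution functions, so they lie in $[-1,1]$. Since $(1-T)^p\kappa_j=b_j^{-p}(1-T^{b_j})^p$, we obtain
$$\|\varphi_j\|_1\le3pb_j^2,\qquad\|(1-T)^{p+1}\varphi_j\|_1\le2^{p+1}b_j^{-p}.\tag{4}$$

A *level* is a tuple $g=(g_1,\dots,g_c)$ of nonnegative integers. Its *scale* is $b(g)=\max_ab_{g_a}$. Define
$$\phi_g=\prod_a\varphi_{g_a}(T^{\theta_a}),\qquad\psi_g=\nabla\phi_g=\prod_a(\kappa_{g_a}-\kappa_{g_a+1})(T^{\theta_a}).$$
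The sum of $\psi_g$ over $g\in\{0,\dots,J-1\}^c$ equals $\prod_a(1-\kappa_J(T^{\theta_a}))$. This converges in sup norm to the unit mass at the origin as $J\to\infty$. So for every $v\in\mathbb R^G$ and $S\subset G$,
$$\|v_S\|_1\le\sum_g\|(\psi_gv)_S\|_1.\tag{5}$$

For the next two lemmas fix a level $g$, and reorder $\Theta$ so that $g_1\ge\dots\ge g_c$. Write $b=b(g)=b_{g_1}$, $\phi=\phi_g$ and $\psi=\psi_g$. We have $\|\psi\|_1\le2^c$, and both $\phi$ and $\psi$ are supported in the symmetric set
$$Q=\Big\{\sum_ai_a\theta_a:\ i_a\in\mathbb Z,\ |i_a|\le pb_{g_a+1}\Big\}.$$
The $j$-fold sumset $jQ$ is covered by $j^c$ translates of $Q$, so $|jQ|\le j^c|Q|$.

**Lemma 5.** *(a) There is a number $V$ with $b\le V\le b^d$, $\|\psi\|_\infty=O(1/V)$ and $|Q|=O(Vb^{1/8})$.*

*(b) Let $0<\eta\le1$. On any arithmetic progression with step $\theta_1$ and at most $1+\eta\sqrt b$ terms, $\phi$ is uniformly within $O(\eta/|Q|)$ of a polynomial of degree at most $p$ in the index of the term.*

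*Proof.* (a) Let $I$ be the set of indices $i$ such that $\theta_i$ is not in the span of $\theta_1,\dots,\theta_{i-1}$. Put $V=\prod_{i\in I}b_{g_i}$. Since $1\in I$ and $|I|\le d$, we have $b\le V\le b^d$.

The vectors indexed by $I$ are linearly independent, so the product of the corresponding factors of $\psi$ has sup norm at most $1/V$. Each remaining factor has $\ell_1$ norm at most 2. This bounds $\|\psi\|_\infty$.

Every $\theta_a$ is a rational combination of the $\theta_i$ with $i\in I$ and $i\le a$. The coefficients come from a finite set that depends only on $\Theta$, and $g_i\ge g_a$ for these $i$. Each point of $Q$ can therefore be written as $\sum_{i\in I}r_i\theta_i$, where the $r_i$ have a fixed common denominator and $|r_i|=O(b_{g_i+1})$. By (3), $|Q|=O(V^{1+\gamma})=O(Vb^{1/8})$.

(b) By (4), the $(p+1)$st differences of $\phi$ along $\theta_1$ are bounded by $\sigma=O(b^{2c-2-p})$. By Newton's formula, the error of the degree $p$ interpolating polynomial at index $i\ge0$ is at most $\sigma\binom i{p+1}$. For $i\le\eta\sqrt b$ this is at most
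$$\sigma(\eta\sqrt b)^{p+1}=O(\eta b^{2c-2+(1-p)/2})=O(\eta b^{-2c}).$$
Finally, $|Q|\le(6pb^2+1)^c=O(b^{2c})$. $\square$

The *moments* of a function $u$ on a progression $y,y+\theta,\dots,y+(\ell-1)\theta$ are the $p+1$ numbers $\sum_{i<\ell}i^ju(y+i\theta)$, for $0\le j\le p$.

**Lemma 6.** *Let $0<\eta\le1$ and $t=\eta^{-1}(1+L/\log(2b))$. There is an integer matrix $B_g$ with column sparsity $O(t)$ and $O(kt\eta^{-3}b^{-1/4})$ rows that has the following property. If $v\in\mathbb R^G$ and $B_g\nabla v=0$, then*
$$\|(\psi v)_S\|_1=O(\eta)\|v\|_1\quad\text{for all }S\subset G\text{ with }|S|\le k.\tag{6}$$
*If $\eta b>k$, then (6) holds for every $v\in\mathbb R^G$.*

*Proof.* Choose a maximal set $Z\subset G$ of *centers* such that the sets $z+Q$, $z\in Z$, are disjoint. By maximality, we can assign each $y\in G$ to a center $z$ with $y\in z+2Q$. If a point $y\in\mathbb Z^d$ lies in $z+3Q$, then $z+Q\subset y+4Q$. So every point lies in at most $|4Q|/|Q|\le4^c$ of the *tiles* $z+3Q$.

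*The matrix.* Put $\ell=\lceil\eta\sqrt b\rceil$. Partition $3Q$ into maximal progressions with step $\theta_1$. Each has more than $6pb_{g_1+1}\ge\ell$ terms. We can therefore cut them into at most $2|3Q|/\ell$ progressions of length at most $\ell$, which we call *cells*. Let $\mu_1,\dots,\mu_R$ be the moments on all the cells, viewed as linear functionals on $\mathbb R^{3Q}$. By Lemma 5(a),
$$R=O(|Q|/\ell)=O(V\eta^{-1}b^{-3/8}).$$

Take $E$ from Lemma 2, with columns indexed by $Z$ and with
$$q=\frac k{\eta V},\qquad\lambda=2b^{1/8},\qquad K=\frac nk\,b^d.$$
This is allowed because $|Z|\le n\le Kq$. Since $\log K/\log\lambda=O(1+L/\log(2b))$, the column sparsity of $E$ is $O(t)$.

For a function $u$, let $u_z\in\mathbb R^{3Q}$ be given by $u_z(y)=u(z+y)$. Define
$$B_gu=\Big(E\,\big(\mu_j(u_z)\big)_{z\in Z}\Big)_{1\le j\le R},$$
scaled to have integer entries. A point lies in $O(1)$ tiles and enters at most $p+1$ moments in each, so $B_g$ has column sparsity $O(t)$. Its number of rows is $O(R\lambda qt/\eta)=O(kt\eta^{-3}b^{-1/4})$.

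Now let $u=\nabla v$ and $w=\psi v=\phi u$. Both have $\ell_1$ norm at most $2^c\|v\|_1$. Call a center *heavy* if more than $\eta V$ points of $S$ are assigned to it, and *light* otherwise. There are at most $q$ heavy centers.

*Light centers.* If $y$ is assigned to $z$, then $|w(y)|\le\|\psi\|_\infty\|v_{z+3Q}\|_1$. The points of $S$ assigned to light centers therefore contribute at most
$$\eta V\|\psi\|_\infty\sum_{z\in Z}\|v_{z+3Q}\|_1=O(\eta)\|v\|_1$$
to $\|w_S\|_1$. If $\eta b>k$, then $q<1$ and all centers are light. This proves the last assertion of the lemma.

*Heavy centers.* Suppose that $B_gu=0$. For $y\in2Q$ let $W_y=(w(z+y))_{z\in Z}$. Its entries are
$$w(z+y)=\sum_{y'\in3Q}\phi(y-y')\,u_z(y').$$
By Lemma 5(b), the function $y'\mapsto\phi(y-y')$ is within $O(\eta/|Q|)$ of a polynomial of degree at most $p$ on each cell. These polynomials do not depend on $z$. Hence $W_y=W_y'+W_y''$, where $W_y'$ is a linear combination of the vectors $(\mu_j(u_z))_{z\in Z}$ and
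$$\|W_y''\|_1=O(\eta/|Q|)\sum_z\|u_z\|_1=O(\eta/|Q|)\|v\|_1.$$
Since $EW_y'=0$, Lemma 2 gives $\|W_y\|_{(q)}\le\eta\|W_y\|_1+2\|W_y''\|_1$. The points assigned to heavy centers therefore contribute at most
$$\sum_{y\in2Q}\|W_y\|_{(q)}\le4^c\eta\|w\|_1+|2Q|\cdot O(\eta/|Q|)\|v\|_1=O(\eta)\|v\|_1.\qquad\square$$

*Proof of Theorem 1.* Take $\Theta$ from Lemma 4. At most $c(j+1)^{c-1}$ levels have largest entry $j$, so (3) gives
$$\sum_g\big(\log(2b(g))\big)^{-1/2}=O(1).\tag{7}$$
Put $\eta_g=\delta(\log(2b(g)))^{-1/2}$, where the constant $\delta\in(0,1]$ is chosen below. We will obtain (6) with $\eta=\eta_g$ at every level. Our bounds on the number of rows and on the sparsity may depend on $\delta$, but the constant in (6) does not.

Call $g$ *fine* if $\eta_g\sqrt{b(g)}\le(n/k)^d$, and *coarse* otherwise.

For each fine level, include $B_g$ in $B$. A fine level of scale $b$ has $\log(2b)=O(L)$. Its matrix therefore has column sparsity $O(L(\log(2b))^{-1/2})$ and $O(kLb^{-1/4}\log(2b))$ rows. By (7), these sum to $O(L)$ and $O(kL)$.

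For the coarse levels there are two cases. If $n/k\ge N$, then $\eta_gb(g)>(n/k)^d\ge n>k$, and Lemma 6 gives (6) without further rows.

Suppose instead that $n/k<N$. For each $a$, partition $\mathbb Z^d$ into progressions with step $\theta_a$ and length $\ell_0=\lceil n/k\rceil\le N$. All the functions $\nabla x$ are supported in one box of side $N+O(1)$. Include in $B$ the moments on every progression that meets this box. For each $a$, these progressions are disjoint and lie in a box of side $O(N)$, so there are $O(n/\ell_0)=O(k)$ of them. This adds $O(k)$ rows and $O(1)$ to the column sparsity.

Let $u=\nabla v$ satisfy $Bu=0$. Fix a coarse level, with the notation of Lemma 5. Since $\ell_0-1<\eta_g\sqrt b$, Lemma 5(b) applies to the progressions with step $\theta_1$. All moments of $u$ on them vanish, and those that meet $y+Q$ lie inside $y+2Q$. Hence
$$|(\phi u)(y)|=O(\eta_g/|Q|)\sum_{y'\in y+2Q}|u(y')|.$$
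Summing over $y$ gives $\|\psi v\|_1=O(\eta_g)\|v\|_1$, which implies (6).

In both cases let $Ax=B\nabla x$. By (5), (6) and (7), every $v\in\ker A$ satisfies $\|v\|_{(k)}=O(\delta)\|v\|_1$. For small enough $\delta$, Lemma 1 gives $C$-approximate recovery. By Lemma 4, the image under $A$ of an update in $\mathcal U(H,\nu)$ is a linear combination of $O(1)$ columns of $B$. It therefore has $O(L)$ nonzero entries. $\square$

## 5 Bounds for RIP(1) matrices

This section proves Theorem 3. Let $A$ satisfy $RIP(1)$ with distortion $D$ and have interval cost $s$. Keep only its first $k$ columns, and number them $1,\dots,k$.

Cut each row $y$ after every position $j$ with $y_1+\dots+y_j=0$. This writes $y$ as a sum of its restrictions to disjoint intervals. We call the nonzero restrictions *pieces*. The *length* of a piece is the length of its interval, and its *mass* is its $\ell_1$ norm. A piece is *closed* if its entries sum to zero, and *open* otherwise. Summing over the pieces $\pi$ of all rows, we have
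$$\sum_\pi|\pi_j|\le D\ \text{ for each }j,\qquad\|x\|_1\le\sum_\pi|\langle\pi,x\rangle|\ \text{ for each }x\in\mathbb R^k.\tag{8}$$
In particular, the total mass is at most $Dk$.

For each $j$, at most $s$ rows have a nonzero $j$th prefix sum. A row has a nonzero prefix sum at half or more of the positions of each of its pieces. So the total length of all pieces is at most $2sk$. An open piece is the last piece of a row with nonzero total sum, so there are at most $s$ open pieces.

**Lemma 7.** *Let $0<\delta<1$, and let $b$ be a positive integer with $sb/\delta^2\le k$. The closed pieces with length in $(\delta b,\ sb/\delta^2]$ have total mass at least $2k(1-3\delta D)$.*

*Proof.* Partition $\mathbb Z$ into blocks of length $b$ with a uniformly random shift, and give each block an independent uniform sign. Let $x\in\{\pm1\}^k$ be the resulting signal on $1,\dots,k$. By (8), $k\le\sum_\pi\mathbb E|\langle\pi,x\rangle|$. We split this sum into three parts.

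A closed piece of length at most $\delta b$ lies inside one block with probability at least $1-\delta$. In that case it is orthogonal to $x$. Such pieces contribute at most $\delta Dk$ in total.

Next consider the pieces that are open or longer than $sb/\delta^2$. Their number is at most $s+2\delta^2k/b\le3\delta^2k/b$. Fix the shift, and let $I$ range over the blocks intersected with $\{1,\dots,k\}$. By (8),
$$\sum_\pi\mathbb E\langle\pi,x\rangle^2=\sum_I\sum_\pi\langle\pi,1_I\rangle^2\le\sum_I(D|I|)^2\le D^2bk.$$
By Cauchy–Schwarz, these pieces contribute at most $\sqrt3\,\delta Dk$.

Finally, any closed piece of mass $\mu$ is $\mu/2$ times a convex combination of vectors $e_i-e_j$. Since $\mathbb E|x_i-x_j|\le1$, it contributes at most $\mu/2$. If $M$ is the mass in the statement, we conclude that $k\le M/2+3\delta Dk$. $\square$

*Proof of Theorem 3(a).* Put $\delta=(2r+1-D)/(7rD)$, which lies in $(0,1)$, and $\rho=\lceil s/\delta^3\rceil$. Suppose that $\rho^r\le k$.

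Lemma 7 then applies with $b=\rho^g$ for each $0\le g<r$. The $g$th range of lengths is contained in $(\delta\rho^g,\delta\rho^{g+1}]$, so the $r$ ranges are disjoint. In addition, (8) applied to the all-ones vector shows that the open pieces have total mass at least $k$. Therefore
$$D\ge1+2r(1-3\delta D)=2r+1-\tfrac67(2r+1-D)>D,$$
a contradiction. So $k^{1/r}<\rho\le2s/\delta^3$, which is the claimed bound. $\square$

*Proof of Theorem 3(b).* Put $R=\lceil k^{1/r}\rceil$ and $b_g=R^g$. Write $x=w_0+\dots+w_{r-1}$, where
$$w_g=(P_{b_g}-P_{b_{g+1}})x\quad(g<r-1),\qquad w_{r-1}=P_{b_{r-1}}x.$$
Let $Z_g$ be the vector of sums of $w_g$ over $b_g$-blocks. Since $b_{r-1}\le2^rk$, it has $O(n/b_g)$ coordinates that can be nonzero. By (2), $\sum_g\|Z_g\|_1\le(2r-1)\|x\|_1$.

Take $E_g$ from Lemma 2 with $q=k/b_g$, $\lambda=2$, $K=O(n/k)$ and a small constant $\eta$. Define $Ax=(E_gZ_g)_{0\le g<r}$. This matrix has $O(kL)$ rows, and $\|Ax\|_1\le(2r-1)\|x\|_1$. For $k$-sparse $x$,
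$$\|x\|_1=\|x\|_{(k)}\le\sum_g\|Z_g\|_{(k/b_g)}\le\|Ax\|_1+(2r-1)\eta\|x\|_1.$$
After scaling, the distortion is at most $(2r-1)/(1-(2r-1)\eta)$. This is at most $D$ for small enough $\eta$.

If $x$ is an interval and $g<r-1$, then $w_g$ vanishes outside two $b_{g+1}$-blocks. So $Z_g$ has at most $2R$ nonzero entries, and $E_gZ_g$ has $O(RL)$. The last matrix $E_{r-1}$ has only $O(kL/R^{r-1})=O(RL)$ rows. The interval cost is therefore $O(k^{1/r}L)$. $\square$

## 6 Lower bounds for general matrices

Both parts of Theorem 4 follow from one observation.

**Lemma 8.** *Let $A$ allow exact recovery, and let $W\subset G$ have at most $2k$ points. Let $u$ be a random element of $\mathcal U$ supported in $W$. Suppose that $\Pr[\langle y,u\rangle\ne0]\ge\alpha$ for every nonzero $y\in\mathbb R^W$. Then $A$ has cost at least $\alpha|W|$ on $\mathcal U$.*

*Proof.* A vector supported in $W$ is a difference of two $k$-sparse vectors, so the columns indexed by $W$ are linearly independent. Hence at least $|W|$ rows are nonzero on $W$. The expected number of nonzero entries of $Au$ is then at least $\alpha|W|$. $\square$

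*Proof of Theorem 4.* (a) Let $\ell=\lfloor\sqrt k\rfloor$ and $W=\{0,\dots,\ell-1\}^2$. Choose $q\in\{2,4,8,\dots\}$ with probability $1/q$. Choose a direction uniformly among the coprime pairs in $\{1,\dots,q\}^2$. These pairs are pairwise nonparallel. There are at least $q^2/2$ of them, because the reciprocal squares of the primes sum to less than $1/2$. At most $2q\ell$ lines of the chosen direction meet $W$. Pick one uniformly, and let $u$ be its intersection with $W$. This is the set of grid points of a segment.

Let $y\in\mathbb R^W$ have $j\ge1$ nonzero entries, and consider the value of $q$ with $2\sqrt j\le q<4\sqrt j$. It offers at least $2j$ directions. For each point in the support of $y$, at least half of these directions give a line through that point that avoids the rest of the support. The random line therefore meets the support in exactly one point with probability at least
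$$\frac1q\cdot j\cdot\frac12\cdot\frac1{2q\ell}\ge\frac1{64\ell}.$$
Lemma 8 gives cost at least $\ell/64$.

(b) Let $j=\min(d,\lfloor\log2k\rfloor)$ and $W=\{0,1\}^j\times\{0\}^{d-j}$. Choose uniformly one of the $3^j$ nonempty boxes in $W$. A nonzero $y\in\mathbb R^W$ has nonzero sum on at least $2^j$ of them. This follows by induction on $j$, since at least two of the functions $y(0,\cdot)$, $y(1,\cdot)$ and $y(0,\cdot)+y(1,\cdot)$ are nonzero. Lemma 8 with $\alpha=(2/3)^j$ gives cost at least $(4/3)^j$. $\square$

## 7 Further discussions

Theorem 3 can be read as the price of tolerating noise in the sketch itself. Suppose that the columns of $A$ have $\ell_1$ norm at most 1. Suppose also that a decoder, given $Ax+e$ with $x$ $k$-sparse, always returns $x$ up to $\ell_1$ error $D\|e\|_1$. The input $Ax$ is both a noiseless sketch of $x$ and a noisy sketch of zero. Hence $\|x\|_1\le D\|Ax\|_1$, and $DA$ satisfies $RIP(1)$ with distortion $D$.

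For constant $D$, such robustness thus forces interval cost $k^{\Omega(1)}$, whereas the guarantee (1) alone needs only $O(\log(n/k))$. Point updates show no such gap. Taking $r=\lceil D\rceil$ in Theorem 3(a) also shows that interval cost $\log^{O(1)}k$ requires $D=\Omega(\log k/\log\log k)$.

Our constructions use random expanders and decode by linear programming, and we have not tried to optimize the constants in Theorem 1. A factor $\log(n/k)$ remains between the two parts of Theorem 3. The largest remaining gap concerns unrestricted directions.

**Question 1.** For constant-factor recovery with $O(k\log(n/k))$ rows, what is the optimal cost of segment or triangle updates in the plane? It lies between $\Omega(\sqrt k+\log(n/k))$ and the trivial bound $O(k\log(n/k))$.

## References

[BGI+08] R. Berinde, A. C. Gilbert, P. Indyk, H. Karloff, and M. J. Strauss. Combining geometry and combinatorics: A unified approach to sparse signal recovery. *Allerton*, 2008. arXiv:0804.4666.

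[BHR93] C. de Boor, K. Höllig, and S. Riemenschneider. *Box Splines*. Springer, 1993.

[BIPW10] K. Do Ba, P. Indyk, E. Price, and D. P. Woodruff. Lower bounds for sparse recovery. *SODA*, 2010.

[Bri88] M. Brion. Points entiers dans les polyèdres convexes. *Annales scientifiques de l'École Normale Supérieure*, 21, 1988.

[CGS06] G. Cormode, M. Garofalakis, and D. Sacharidis. Fast approximate wavelet tracking on streams. *EDBT*, 2006.

[DB12] M. F. Duarte and R. G. Baraniuk. Kronecker compressive sensing. *IEEE Transactions on Image Processing*, 21(2), 2012.

[GGI+02] A. C. Gilbert, S. Guha, P. Indyk, Y. Kotidis, S. Muthukrishnan, and M. J. Strauss. Fast, small-space algorithms for approximate histogram maintenance. *STOC*, 2002.

[IR13] P. Indyk and I. Razenshteyn. On model-based RIP-1 matrices. *ICALP*, 2013.

[LNN15] K. G. Larsen, J. Nelson, and H. L. Nguyen. Time lower bounds for nonadaptive turnstile streaming algorithms. *STOC*, 2015.

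[MWXO23] J. Meng, H. Wang, J. Xu, and M. Ogihara. On efficient range-summability of IID random variables in two or higher dimensions. *ICDT*, 2023. arXiv:2110.07753.

[Nac10] M. Nachin. Lower bounds on the column sparsity of compressed sensing matrices. MIT Undergraduate Advanced Project, 2010. hdl.handle.net/1721.1/130056.

[NN13] J. Nelson and H. L. Nguyen. Sparsity lower bounds for dimensionality reducing maps. *STOC*, 2013.

[Ruz99] I. Z. Ruzsa. An analog of Freiman's theorem in groups. *Astérisque*, 258, 1999.

[TW12] S. Tirthapura and D. P. Woodruff. Rectangle-efficient aggregation in spatial data streams. *PODS*, 2012.
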